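# Approximating Fixed Points of Convex-valued Quasi-contractive Mappings without the Endpoint Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether fixed points of a multi-valued mapping $S$ with compact convex values can be found efficiently when $S$ contracts the Pompeiu-Hausdorff distance by a factor $k<1$ towards its fixed points only, and the endpoint condition $Sp=\{p\}$ is not assumed. The answer depends on $k$. If $k<1/\sqrt2$, and $S$ is upper semicontinuous and maps bounded sets into compact sets, then an averaging algorithm converges linearly in every real Hilbert space, at a rate independent of the dimension. On the other hand, there is an absolute constant $k_0<1$ for which every randomized algorithm needs a number of evaluations exponential in the dimension. This holds even for Lipschitz mappings that satisfy condition (E) and have a convex fixed point set. The value of $k$ at which the behavior changes is not determined.

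*2020 Mathematics Subject Classification:* 47H04; 47H09; 47H10; 47J26; 68Q17.

*Key words and phrases:* quasi-nonexpansive multi-valued mappings; endpoint condition; condition (E); oracle complexity; Hilbert spaces.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We write $KC(C)$ for the family of nonempty compact convex subsets of $C$, $\mathcal H$ for the Pompeiu-Hausdorff metric, and $P_A$ for the metric projection onto a closed convex set $A$. The fixed point problem for $S:C\to KC(C)$ is to find $p\in C$ with

$$p\in Sp. \tag{1.1}$$

Its solution set is denoted by $F(S)$. We are concerned with mappings for which $F(S)\ne\emptyset$ and

$$\mathcal H(Sx,Sp)\le k\|x-p\|,\quad \forall x\in C,\ p\in F(S). \tag{1.2}$$

Such a mapping is *quasi-nonexpansive* if $k=1$ and *$k$-quasi-contractive* if $0\le k<1$. (The latter term is not meant in the sense of Ćirić.) A point $p$ with $Sp=\{p\}$ is an *endpoint*. The *endpoint condition* requires every fixed point to be an endpoint.

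In 1969, Nadler [7] treated contractions, for which (1.2) holds with $k<1$ for all pairs of points. His argument shows that the sequence

$$x_{n+1}=P_{Sx_n}x_n,\quad \forall n\in\mathbb N, \tag{1.3}$$

converges linearly to a fixed point. No endpoint is needed, because $Sx_{n+1}$ can be compared with $Sx_n$. Inequality (1.2) gives no such comparison.

In 2005, Sastry and Babu [12] studied Mann and Ishikawa iterations for multi-valued mappings. Song and Wang [14] used the endpoint condition to obtain convergence of such iterations. In 2009, Shahzad and Zegeye [13] covered quasi-nonexpansive mappings under the same condition. They also showed how to avoid it by imposing the metric hypothesis on the operator $x\mapsto P_{Sx}x$, which in our setting is single-valued.

In 2019, Onjai-uea and Phuengrattana [9] proposed a hybrid algorithm for solving (1.1) together with a Ky Fan inequality, a variational inequality and a single-valued fixed point problem. When the last three problems are trivial, their algorithm reads

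$$x_{n+1}=\sigma_nh(x_n)+(1-\sigma_n)\big((1-\beta_n)x_n+\beta_nu_n\big),\quad u_n\in Sx_n, \tag{1.4}$$

where $h$ is a contraction. They assume that $S$ is quasi-nonexpansive, has compact convex values, and satisfies both condition (E) and the endpoint condition. Their argument makes no essential use of the convexity of the values. This suggests the following question.

*Can convexity of the values, together with continuity, do the work of the endpoint condition? In particular, can (1.1) be solved under (1.2) at a cost that does not depend on the dimension?*

Some continuity is necessary, as Example 2.5 shows. If $k<1$ and an endpoint $p$ exists, the question is trivial, since any choice $x_{n+1}\in Sx_n$ gives $\|x_{n+1}-p\|\le k\|x_n-p\|$.

The known hardness results do not settle the question. Hirsch, Papadimitriou and Vavasis [5] proved exponential lower bounds for fixed points of general Lipschitz mappings, and Rubinstein [11] carried their construction over to constant accuracy in the Euclidean norm. These mappings are single-valued, and for single-valued mappings (1.2) makes it easy to find approximate fixed points. The computational complexity of multi-valued problems is studied in [10] for general Lipschitz mappings and in [15] for contractions.

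In this paper, we show that the answer depends on the size of $k$. We introduce the algorithm

$$\begin{cases} y_{n,0}=x_n,\\ y_{n,i+1}=P_{Sy_{n,i}}\,x_n,\quad 0\le i\le m-2,\\ x_{n+1}=\dfrac1m\displaystyle\sum_{i=0}^{m-1}y_{n,i},\quad\forall n\in\mathbb N,\end{cases} \tag{1.5}$$

in which the same point $x_n$ is projected onto successive values of $S$. Suppose that $S$ is upper semicontinuous and maps bounded sets into compact sets. For $k<1/\sqrt2$ and $m$ large enough, we prove that (1.5) converges linearly, at a rate depending only on $k$ and $m$ (Theorem 3.4).

For an absolute constant $k_0<1$, we then construct Lipschitz $k_0$-quasi-contractive mappings on which every randomized algorithm needs exponentially many evaluations (Theorem 3.5). They satisfy all the assumptions made on $S$ in [9] except the endpoint condition. As an application, we show that for $L$-Lipschitz quasi-nonexpansive mappings, $1<L\le2$, on sets of diameter at most one, the smallest residual that can be guaranteed at subexponential cost has order $L-1$ (Theorem 4.1). We know of no earlier dimension-free rate, and of no earlier exponential lower bound, for continuous convex-valued mappings under (1.2) alone.

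## 2. Preliminaries and Useful Lemmas

In this section, we collect some facts on convex sets and prepare the single-valued mapping used in the lower bound. The closed unit ball is denoted by $\mathbb B$. For real $t$, we put $t_+=\max\{t,0\}$ and $[t]_0^1=\min\{t_+,1\}$. Sums of sets are Minkowski sums.

The distance $\mathcal H$ between two compact convex sets is the uniform distance between their support functions on $\mathbb B$. This gives the following standard lemma.

**Lemma 2.1.** *Let $A,B,A_i,B_i\in KC(H)$, let $\lambda_1,\dots,\lambda_m\ge0$, and let $s,t\in[0,1]$. Then*

(i) $\mathcal H\big(\sum_i\lambda_iA_i,\sum_i\lambda_iB_i\big)\le\sum_i\lambda_i\mathcal H(A_i,B_i)$;

(ii) $\mathcal H\big((1-s)A+sB,(1-t)A+tB\big)=|s-t|\,\mathcal H(A,B)$.

**Lemma 2.2.** *Let $A,B\in KC(H)$ and $w,p\in H$. Then*

(i) $\|P_Aw-p\|^2\le\|w-p\|^2+\operatorname{dist}(p,A)^2$;

(ii) $\|P_Aw-P_Bw\|^2\le\mathcal H(A,B)\big(\operatorname{dist}(w,A)+\operatorname{dist}(w,B)\big)$.

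*Proof.* Put $u=P_Aw$. Since $\langle w-u,P_Ap-u\rangle\le0$, we have

$$\langle w-u,p-u\rangle\le\|w-u\|\operatorname{dist}(p,A). \tag{2.1}$$

Substituting this in the identity $\|u-p\|^2=\|w-p\|^2-\|w-u\|^2+2\langle w-u,p-u\rangle$ gives (i). For the classical estimate (ii), take $p=P_Bw$ in (2.1), exchange the roles of $A$ and $B$, and add the two inequalities. □

**Definition 2.3.** A mapping $S:C\to KC(C)$ is said to

(i) be *upper semicontinuous* if, for each $x\in C$ and $\varepsilon>0$, the inclusion $Sy\subset Sx+\varepsilon\mathbb B$ holds for all $y\in C$ near $x$;

(ii) be *$L$-Lipschitz* if $\mathcal H(Sx,Sy)\le L\|x-y\|$ for all $x,y\in C$;

(iii) satisfy *condition (E)* (see [3, 9]) if, for some $\mu\ge1$,
$$\operatorname{dist}(x,Sy)\le\mu\operatorname{dist}(x,Sx)+\|x-y\|,\quad\forall x,y\in C.$$

We call $\operatorname{dist}(x,Sx)$ the *residual* at $x$. Under (1.2), we have $\operatorname{dist}(x,Sy)\le\|x-p\|+k\|y-p\|$ for every $p\in F(S)$. Hence

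$$\operatorname{dist}(x,Sy)\le(1+k)\operatorname{dist}(x,F(S))+k\|x-y\|,\quad\forall x,y\in C. \tag{2.2}$$

**Definition 2.4.** A *deterministic algorithm* on $C$ is any rule that chooses points $x_1,x_2,\ldots\in C$, where $x_n$ depends only on the sets $Sx_1,\dots,Sx_{n-1}$. A *randomized algorithm* is a probability distribution over such rules.

Thus one evaluation reveals the whole set $Sx_n$, and all other computation is free. The output of an algorithm is counted among the points $x_n$.

The next example shows that condition (E) is no substitute for continuity, however small $k$ is.

**Example 2.5.** Let $0<k<1$, $C=\mathbb B\times[-1,1]\subset\mathbb R^d\times\mathbb R$ and $a^*\in\mathbb B$. With the convention $\operatorname{sgn}0=1$, define

$$S(a,b)=\mathbb B\times\big\{-k\operatorname{sgn}(b)\min\{\|a-a^*\|,\tfrac14\}\big\}.$$

The only fixed point is $p=(a^*,0)$, and $S$ is $k$-quasi-contractive. Also $\operatorname{dist}(x,Sx)\ge\frac k8\|x-p\|$, so condition (E) holds by (2.2). The value $S(a,b)$ is the same for all $a^*$ with $\|a-a^*\|\ge\frac14$. Hence, for uniformly distributed $a^*$, the probability that one of the first $N$ points of an algorithm lies at distance less than $\frac14$ from $p$ is at most $N4^{-d}$.

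We shall use the following well-known supply of almost orthogonal vectors.

**Lemma 2.6.** *For $0<\delta<1$, there is a set $Z$ of $\lfloor e^{\delta^2d/4}\rfloor$ unit vectors in $\mathbb R^d$ such that $|\langle z,z'\rangle|\le\delta$ for distinct $z,z'\in Z$. For each $w\in\mathbb R^d$, at most $1/\delta$ elements $z\in Z$ satisfy $\langle w,z\rangle>\sqrt{2\delta}\,\|w\|$.*

*Proof.* Choose the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-\delta^2d/2}$. A union bound gives the first assertion. If $j\ge1/\delta$ elements satisfied the last inequality, their sum $\Sigma$ would obey
$$j\sqrt{2\delta}<\|\Sigma\|\le\sqrt{j+j^2\delta}\le j\sqrt{2\delta},$$
which is impossible. □

The last two lemmas produce a Lipschitz mapping whose approximate fixed points can be reached only by following a long path. The ideas here are known. The cone over a path comes from Lin and Sternfeld [6], the hidden path from [5], and the use of well-separated code vectors from [11]. We give proofs because we need this precise form.

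Let $e_0,e_1,\ldots$ be the unit vectors of $\ell_1$, and put

$$\gamma(s)=\sum_{i\ge0}(1-|s-i|)_+\,e_i,\qquad\Gamma=\{r\gamma(s):r,s\ge0\}.$$

Thus $\Gamma$ consists of the nonnegative sequences supported in two consecutive indices.

**Lemma 2.7.** *There is a mapping $G:\Gamma\to\Gamma$, $48$-Lipschitz for $\|\cdot\|_1$, such that for all $a\in\Gamma$:*

(i) $\|G(a)\|_1\le1$ *and* $\|G(a)-a\|_1\ge\frac1{24}$;

(ii) *if $n\ge1$ and $a$ is supported in $\{0,\dots,n-1\}$, then $G(a)$ is supported in $\{0,\dots,n\}$.*

*Proof.* The curve $\gamma$ is $2$-Lipschitz and $\|\gamma(s)\|_1=1$. If $\gamma(s)$ and $\gamma(s')$ have disjoint supports, their distance is $2$. Otherwise both supports lie in some set $\{j-1,j,j+1\}$, and
$$|s-s'|=\Big|\sum_i(i-j)\big(\gamma(s)-\gamma(s')\big)_i\Big|\le\|\gamma(s)-\gamma(s')\|_1.$$
It follows that, for $a=r\gamma(s)$ and $a'=r'\gamma(s')$,

$$|r-r'|\le\|a-a'\|_1,\qquad r\min\{2,|s-s'|\}\le2\|a-a'\|_1. \tag{2.3}$$

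Define

$$G(r\gamma(s))=\begin{cases} e_0, & 0\le r\le\frac14,\\ \max\{2-4r,[2-s]_0^1\}\,e_0, & \frac14\le r\le\frac12,\\ \max\{4r-2,[2-s]_0^1\}\,\gamma\big((s-2)_+\big), & \frac12\le r\le\frac34,\\ \gamma\big((s-2+3[4r-3]_0^1)_+\big), & r\ge\frac34.\end{cases}$$

The formulas agree where they overlap. Each has the form $\hat r\gamma(\hat s)$ with $\hat r\le1$ and $\hat s\le s+1$. This gives (ii) and the first part of (i).

The right-hand side is $24$-Lipschitz in $r$, $3$-Lipschitz in $s$, and has norm at most $1$. Let $r\ge r'$. If $r\le\frac14$, then $G(a)=G(a')$. Otherwise (2.3) gives
$$\|G(a)-G(a')\|_1\le24|r-r'|+3\min\{2,|s-s'|\}\le48\|a-a'\|_1.$$

Finally, we apply (2.3) to $a$ and $G(a)=\hat r\gamma(\hat s)$.

- If $\frac14\le r\le\frac34$ and $s\ge1$, then $s-\hat s\ge1$, so $\|G(a)-a\|_1\ge\frac18$.
- If $r\ge\frac{23}{24}$, then $\hat s-s\ge\frac12$, so again $\|G(a)-a\|_1\ge\frac18$.
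- In every other case $\hat r=1$ and $r\le\frac{23}{24}$, so $\|G(a)-a\|_1\ge\frac1{24}$. □

**Lemma 2.8.** *Let $z_0,\dots,z_N\in\mathbb R^d$ be unit vectors with $|\langle z_i,z_j\rangle|\le10^{-3}$ for $i\ne j$. One can associate with them a $384$-Lipschitz mapping $g:\mathbb B\to\mathbb B$ and mappings $g_1,\dots,g_N:\mathbb B\to\mathbb B$, where $g_n$ depends only on $z_0,\dots,z_n$, with the following property. If $1\le n\le N$, $v\in\mathbb B$ and $\langle v,z_i\rangle\le\frac1{100}$ for all $n\le i\le N$, then*

$$g(v)=g_n(v)\quad\text{and}\quad\|g(v)-v\|\ge10^{-3}.$$

*Proof.* For a finitely supported sequence $b$, define $\pi(b)$ by

$$\pi(b)_i=\Big(b_i-\max\Big\{\tfrac1{100},\ \max_{|j-i|\ge2}b_j\Big\}\Big)_+ .$$

If $\pi(b)_i$ and $\pi(b)_j$ were both positive with $|i-j|\ge2$, we would have $b_i>b_j>b_i$. So $\pi(b)\in\Gamma$. Each coordinate of $\pi$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and $\pi(a)_i=(a_i-\frac1{100})_+$ for $a\in\Gamma$. Therefore

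$$\|\pi(b)-\pi(b')\|_1\le8\|b-b'\|_\infty,\qquad\|\pi(a)-a\|_1\le\tfrac1{50}\quad(a\in\Gamma). \tag{2.4}$$

Put $z_i=0$ for $i>N$, and define

$$b(v)=(\langle v,z_i\rangle)_{i\ge0},\qquad g(v)=\sum_i\big(G(\pi(b(v)))\big)_i\,z_i .$$

Then $g$ maps $\mathbb B$ into $\mathbb B$ and has Lipschitz constant at most $48\cdot8=384$. Define $g_n$ in the same way after replacing the entries of $b(v)$ of index $i\ge n$ by zero. By Lemma 2.7(ii), $g_n$ depends only on $z_0,\dots,z_n$.

Let $v$ be as in the statement. Replacing entries not exceeding $\frac1{100}$ by zero does not change $\pi$, so $g(v)=g_n(v)$. Moreover, $a=G(\pi(b(v)))$ is supported in $\{0,\dots,N\}$, and so $\|b(g(v))-a\|_\infty\le10^{-3}$. By Lemma 2.7(i) and (2.4),

$$\tfrac1{24}\le\|\pi(b(v))-a\|_1\le8\|b(v)-a\|_\infty+\tfrac1{50}\le8\big(\|g(v)-v\|+10^{-3}\big)+\tfrac1{50}.$$

This implies $\|g(v)-v\|\ge10^{-3}$. □

## 3. Main Results

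In this section, we prove the convergence theorem for (1.5) and then the lower bound. We work with the following assumptions on $S:C\to KC(C)$.

**Assumptions $\mathcal A$**

(A1) $S$ is $k$-quasi-contractive for some $k\in[0,1)$;

(A2) $S$ is upper semicontinuous;

(A3) $\bigcup_{x\in D}Sx$ is relatively compact for every bounded set $D\subset C$.

Given (A1), assumption (A3) is automatic if $C$ is compact or $H$ is finite-dimensional.

An endpoint $p$ has the property that $P_{Sp}w=p$ for every $w$. Our substitute is a fixed point that has this property for one prescribed $w$. For continuous $S$, its existence follows from the usual fixed point treatment of quasi-variational inequalities; see [2]. Under (A1), upper semicontinuity is enough.

**Lemma 3.1.** *Let $S$ satisfy assumptions $\mathcal A$. For each $w\in H$, there is $q\in F(S)$ such that $q=P_{Sq}w$.*

*Proof.* Fix $p\in F(S)$, and put $R=\operatorname{diam}(Sp)/(1-k)$ and $D=C\cap(p+R\mathbb B)$. If $x\in D$ and $u\in Sx$, then $\|u-p\|\le kR+\operatorname{diam}(Sp)=R$. Hence the closed convex hull $K$ of $\bigcup_{x\in D}Sx$ lies in $D$, and $Sx\subset K$ for $x\in K$. By (A3), $K$ is compact.

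For $j\in\mathbb N$, cover $K$ by finitely many open balls of radius $1/j$ with centers $a_{ji}\in K$. Take a subordinate continuous partition of unity $\{\varphi_{ji}\}_i$, and set

$$S_jx=\sum_i\varphi_{ji}(x)\,Sa_{ji}\in KC(K),\quad x\in K.$$

The mapping $S_j$ is continuous for $\mathcal H$. By Lemma 2.2(ii), $x\mapsto P_{S_jx}w$ is a continuous self-mapping of $K$. Schauder's theorem gives $q_j\in K$ with $q_j=P_{S_jq_j}w$. Passing to a subsequence, we may assume that $q_j\to q$.

Every center with $\varphi_{ji}(q_j)>0$ lies within $1/j+\|q_j-q\|$ of $q$. Let $\varepsilon>0$. By (A2) and the convexity of $Sq+\varepsilon\mathbb B$, we have $q_j\in S_jq_j\subset Sq+\varepsilon\mathbb B$ for large $j$. Thus $q\in Sq$. We may now apply (1.2) at $q$, and Lemma 2.1(i) gives

$$\mathcal H(S_jq_j,Sq)\le k\big(1/j+\|q_j-q\|\big)\to0.$$

By Lemma 2.2(ii), $q=\lim_jP_{S_jq_j}w=P_{Sq}w$. □

The point $w$ in Lemma 3.1 can be chosen after the iterates are known. Taking it to be their mean leads to the following error bound.

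**Proposition 3.2.** *Let $S$ satisfy assumptions $\mathcal A$. Let $y_0,\dots,y_{m-1}\in C$ and $u_i\in Sy_i$, and let $\bar y$ and $\bar u$ be the respective arithmetic means. Then, for every $p\in F(S)$,*

$$\operatorname{dist}(\bar y,F(S))\le\|\bar y-\bar u\|+k\Big(\frac1m\sum_{i=0}^{m-1}\|y_i-p\|^2\Big)^{1/2}. \tag{3.1}$$

*Proof.* Put $V=\frac1m\sum_i\|y_i-\bar y\|^2$, so that

$$\frac1m\sum_i\|y_i-x\|^2=V+\|\bar y-x\|^2,\quad\forall x\in H. \tag{3.2}$$

Let $q$ be given by Lemma 3.1 for $w=\bar y$. The function $\operatorname{dist}(\cdot,Sq)$ is convex, and $\operatorname{dist}(u_i,Sq)\le k\|y_i-q\|$. By the Cauchy-Schwarz inequality and (3.2),

$$\begin{aligned}\|\bar y-q\|=\operatorname{dist}(\bar y,Sq)&\le\|\bar y-\bar u\|+\frac1m\sum_i\operatorname{dist}(u_i,Sq)\\&\le\|\bar y-\bar u\|+k\sqrt{V+\|\bar y-q\|^2}.\end{aligned}$$

Let $r=\operatorname{dist}(\bar y,F(S))$. The function $t\mapsto t-k\sqrt{V+t^2}$ is increasing and $r\le\|\bar y-q\|$. Consequently,

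$$r\le\|\bar y-\bar u\|+k\sqrt{V+r^2}\le\|\bar y-\bar u\|+k\sqrt{V+\|\bar y-p\|^2}.$$

By (3.2), this is (3.1). □

Taking $m=1$ and using (2.2), we obtain the following.

**Corollary 3.3.** *If $S$ satisfies assumptions $\mathcal A$, then*

$$(1-k)\operatorname{dist}(x,F(S))\le\operatorname{dist}(x,Sx)\le(1+k)\operatorname{dist}(x,F(S)),\quad\forall x\in C,$$

*and $S$ satisfies condition (E) with $\mu=\frac{1+k}{1-k}$. In particular, $F(S)$ is closed.*

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $S:C\to KC(C)$ satisfy assumptions $\mathcal A$. Put $\theta=k/\sqrt{1-k^2}$, let $m\in\mathbb N$, and suppose that*

(C1) $k<1/\sqrt2$, *that is,* $\theta<1$;

(C2) $m>\frac{1+\theta}{1-\theta}$, *that is,* $\rho:=\theta+\frac{1+\theta}m<1$.

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ generated by (1.5) converges strongly to a point $x^*\in F(S)$, and*

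$$\|x_n-x^*\|\le\frac{2\rho^{\,n-1}}{1-\rho}\operatorname{dist}(x_1,F(S)),\quad\forall n\in\mathbb N. \tag{3.3}$$

*Proof.* Fix $n$ and $p\in F(S)$. Write $y_i=y_{n,i}$, and also put $y_m=P_{Sy_{m-1}}x_n$. Since $p\in Sp$, we have $\operatorname{dist}(p,Sy_i)\le k\|y_i-p\|$. Lemma 2.2(i) therefore gives

$$\|y_{i+1}-p\|^2\le\|x_n-p\|^2+k^2\|y_i-p\|^2.$$

As $y_0=x_n$, induction yields $\|y_i-p\|^2\le\|x_n-p\|^2/(1-k^2)$. Hence

$$k\|y_i-p\|\le\theta\|x_n-p\|,\quad0\le i\le m. \tag{3.4}$$

It follows that, for $0\le i<m$,

$$\|y_{i+1}-x_n\|=\operatorname{dist}(x_n,Sy_i)\le\|x_n-p\|+\operatorname{dist}(p,Sy_i)\le(1+\theta)\|x_n-p\|. \tag{3.5}$$

Apply Proposition 3.2 with $u_i=y_{i+1}$. Then $\bar y=x_{n+1}$ and $\bar u-\bar y=(y_m-x_n)/m$. By (3.4) and (3.5),

$$\operatorname{dist}(x_{n+1},F(S))\le\Big(\frac{1+\theta}m+\theta\Big)\|x_n-p\|=\rho\|x_n-p\|.$$

From (3.5) we also have $\|x_{n+1}-x_n\|\le2\|x_n-p\|$. Taking the infimum over $p$ in both inequalities and iterating, we get

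$$\operatorname{dist}(x_n,F(S))\le\rho^{\,n-1}\operatorname{dist}(x_1,F(S)),\qquad\|x_{n+1}-x_n\|\le2\rho^{\,n-1}\operatorname{dist}(x_1,F(S)).$$

Thus $\{x_n\}$ is a Cauchy sequence whose limit lies in the closed set $F(S)$. Summing the last inequality gives (3.3). □

For constants close to one, no algorithm admits a comparable guarantee.

**Theorem 3.5.** *There are absolute constants $k_0\in(0,1)$, $L_0>1$ and $c>0$ with the following property. For every sufficiently large $d$, there are a compact convex set $C\subset\mathbb R^{2d}$ with $\operatorname{diam}C\le1$ and a finite family $\mathcal S$ of mappings $S:C\to KC(C)$ such that:*

(i) *each $S\in\mathcal S$ is $L_0$-Lipschitz and $k_0$-quasi-contractive, and satisfies condition (E) with $\mu=\frac{1+k_0}{1-k_0}$;*

(ii) *for each $S\in\mathcal S$, the set $F(S)$ is the intersection of $C$ with a closed half-space;*

(iii) *for every randomized algorithm there is $S\in\mathcal S$ such that, with probability at least $1-e^{-cd}$,*

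$$\operatorname{dist}(x_n,F(S))\ge\tfrac1{25}\quad\text{and}\quad\operatorname{dist}(x_n,Sx_n)\ge10^{-6},\quad\forall n\le e^{cd}.$$

In the construction, the fixed points lie far out in a hidden direction $z$. The algorithm sees only sets $\{g(v)\}\times\Delta$, where the polytope $\Delta$ extends equally in exponentially many directions, one of which is $z$. The values at the fixed points are cut out by half-spaces, tilted slightly along the displacement of $g$. This tilt is what yields (1.2) with a constant less than one.

*Proof.* We construct the example on a set of diameter at most $110$ and rescale at the end. Fix the constants

$$\Lambda=400,\quad\varepsilon=\frac1{2000},\quad\lambda=\frac1{11\Lambda^2},\quad\eta=\frac{\lambda\varepsilon^2}8,\quad\delta=\Big(\frac\eta{100}\Big)^2,\quad c=\frac{\delta^2}{16}.$$

**Step 1. The construction.** Let $Z\subset\mathbb R^d$ be given by Lemma 2.6. It has $M=\lfloor e^{4cd}\rfloor$ elements. Put $N=\lceil e^{cd}\rceil$ and

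$$\Delta=50\operatorname{conv}Z,\qquad C=\mathbb B\times(\Delta+4\mathbb B)\subset\mathbb R^d\times\mathbb R^d.$$

We write points of $C$ as $x=(v,y)$. Then $\|y\|\le54$ and $\operatorname{diam}C\le110$.

The family is indexed by the sequences $z_0,\dots,z_N$ of distinct elements of $Z$. Fix such a sequence, let $g$ be given by Lemma 2.8, and put $z=z_N$ and $\sigma(v)=g(v)-v$. The mapping $\sigma$ is $\Lambda$-Lipschitz and $\|\sigma(v)\|\le2$. Moreover,

$$\langle y',z\rangle\ge-50\delta\ge-\eta,\quad\forall y'\in\Delta. \tag{3.6}$$

For $v\in\mathbb B$, define an affine function $\psi_v$ by

$$\psi_v(v',y')=\langle y',z\rangle+\lambda\langle\sigma(v),v'-v\rangle.$$

For $x=(v,y)\in C$, set

$$S^0x=\{g(v)\}\times\Delta,\qquad S^1x=\{x'\in C:\psi_v(x')\ge5\},$$

$$\chi(x)=\max\Big\{\Big[2-\frac{\|\sigma(v)\|}\varepsilon\Big]_0^1,\ \Big[\frac{\langle y,z\rangle}\eta-1\Big]_0^1\Big\},$$

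and

$$Sx=(1-\chi(x))\,S^0x+\chi(x)\,S^1x. \tag{3.7}$$

The point $x^\circ=(0,50z)\in C$ satisfies $\psi_v(x^\circ)\ge49$ for every $v$. So $S^1x\ne\emptyset$, and $Sx\in KC(C)$. We note that

$$\chi(x)<1\quad\Longrightarrow\quad\|\sigma(v)\|>\varepsilon\ \text{ and }\ \langle y,z\rangle<2\eta. \tag{3.8}$$

**Step 2. The fixed points.** We claim that

$$F(S)=\{(v,y)\in C:\langle y,z\rangle\ge5\}, \tag{3.9}$$

and that $S=S^1$ on this set. Observe that $\psi_v(x)=\langle y,z\rangle$ for $x=(v,y)$.

If $\chi(x)=1$, then $Sx=S^1x$, and $x$ is fixed exactly when $\langle y,z\rangle\ge5$.

If $\chi(x)<1$, then $\psi_v(x)=\langle y,z\rangle<2\eta$. On $S^1x$ we have $\psi_v\ge5$. On $S^0x$, (3.6) and (3.8) give
$$\psi_v\ge-\eta+\lambda\|\sigma(v)\|^2\ge7\eta.$$
Thus $\psi_v\ge7\eta$ on $Sx$, and $x\notin Sx$. This proves the claim, and hence (ii). The set (3.9) is nonempty because it contains $x^\circ$.

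**Step 3. Lipschitz estimates.** Let $x=(v,y)$ and $\tilde x=(\tilde v,\tilde y)$ belong to $C$, and put $h=\|v-\tilde v\|\le2$. On $C$ we have

$$|\psi_v-\psi_{\tilde v}|\le\lambda(2\Lambda h+2h)\le4\lambda\Lambda h.$$

Suppose that $x'\in S^1x\setminus S^1\tilde x$. Then $\psi_{\tilde v}(x')=5-\beta$ with $0<\beta\le4\lambda\Lambda h<1$. The point $(1-\frac\beta{44})x'+\frac\beta{44}x^\circ$ belongs to $S^1\tilde x$, and its distance from $x'$ is at most $\frac{110}{44}\beta\le10\lambda\Lambda h\le h/2$. By symmetry,

$$\mathcal H(S^1x,S^1\tilde x)\le\tfrac12\|x-\tilde x\|. \tag{3.10}$$

The mapping $S^0$ is $\Lambda$-Lipschitz. The function $\chi$ is $(1/\eta)$-Lipschitz, since $\Lambda/\varepsilon\le1/\eta$. By Lemma 2.1, $S$ is $L_0$-Lipschitz with $L_0=\Lambda+110/\eta$.

**Step 4. The quasi-contraction inequality.** Let $x=(v,y)$ satisfy $\chi(x)<1$, let $p=(\tilde v,\tilde y)\in F(S)$, and put $h=\|v-\tilde v\|\le2$. We show that

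$$\mathcal H(S^0x,S^1p)\le\|x-p\|-\eta. \tag{3.11}$$

By (3.8) and (3.9), $\|y-\tilde y\|\ge5-2\eta$. Hence

$$\|x-p\|\ge\sqrt{25+h^2}-2\eta\ge5+\frac{h^2}{11}-2\eta. \tag{3.12}$$

Every point of $C$, and so every point of $S^1p$, lies within $\sqrt{2^2+4^2}<4.5$ of $S^0x$. By (3.12), this is less than $\|x-p\|-\eta$.

For the other half of (3.11), let $x'=(g(v),y')$ with $y'\in\Delta$, and put $\beta=5-\psi_{\tilde v}(x')$. If $\beta\le0$, then $x'\in S^1p$. So assume that $\beta>0$. Since $g(v)-\tilde v=\sigma(v)+(v-\tilde v)$ and $\|\sigma(\tilde v)-\sigma(v)\|\le\Lambda h$, we have

$$\begin{aligned}\langle\sigma(\tilde v),g(v)-\tilde v\rangle&\ge\|\sigma(v)\|^2-(\Lambda+1)h\|\sigma(v)\|-\Lambda h^2\\&\ge\tfrac12\|\sigma(v)\|^2-\big(\tfrac12(\Lambda+1)^2+\Lambda\big)h^2\\&\ge\tfrac12\varepsilon^2-\Lambda^2h^2.\end{aligned}$$

Together with (3.6) and (3.12), this gives

$$\beta\le5+\eta-4\eta+\frac{h^2}{11}\le\|x-p\|-\eta. \tag{3.13}$$

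The point $x''=(g(v),y'+\beta z)$ satisfies $\psi_{\tilde v}(x'')=5$ and $\|x''-x'\|=\beta$. It remains to check that $x''\in C$.

The second term of $\psi_{\tilde v}$ is at most $4\lambda$ in absolute value on $C$. Therefore $\beta\le5+\eta+4\lambda\le5.1$, and $\beta>0$ implies $\langle y',z\rangle\le6$. The point $y''=(1-\frac\beta{100})y'+\frac\beta{100}\,50z$ lies in $\Delta$, and

$$\|y'+\beta z-y''\|=\frac\beta{100}\|y'+50z\|\le\frac{5.1}{100}\sqrt{2500+600+2500}<4.$$

Thus $x''\in C$, and so $x''\in S^1p$. In view of (3.13), this proves (3.11).

Put $k_0=1-\eta/110$. Since $\|x-p\|\le110$, the right-hand side of (3.11) is at most $k_0\|x-p\|$. Now let $x\in C$ be arbitrary. By Lemma 2.1(i), (3.10) and (3.11),

$$\mathcal H(Sx,Sp)\le(1-\chi(x))\,\mathcal H(S^0x,S^1p)+\chi(x)\,\mathcal H(S^1x,S^1p)\le k_0\|x-p\|,$$

where the first term vanishes if $\chi(x)=1$. So $S$ is $k_0$-quasi-contractive, and Corollary 3.3 supplies condition (E). This proves (i).

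**Step 5. The number of evaluations.** We use the standard device of revealing one vector per evaluation; compare [8]. Fix a deterministic algorithm, and choose the sequence $z_0,\dots,z_N$ uniformly at random.

Consider an auxiliary run $\hat x_n=(\hat v_n,\hat y_n)$, $1\le n\le N$, in which the $n$-th point receives the answer $\{g_n(\hat v_n)\}\times\Delta$. By induction, $\hat x_n$ depends only on $z_0,\dots,z_{n-1}$. Let $\Omega$ be the event that

$$\langle\hat v_n,z_i\rangle\le\eta\quad(1\le n\le i\le N),\qquad\langle\hat y_n,z_N\rangle\le\eta\quad(1\le n\le N). \tag{3.14}$$

Given $z_0,\dots,z_{n-1}$, each $z_i$ with $i\ge n$ is uniformly distributed over the remaining $M-n$ elements of $Z$. Since $54\sqrt{2\delta}\le\eta$, Lemma 2.6 shows that each inequality in (3.14) fails with probability at most $1/(\delta(M-N))$. Consequently, for all sufficiently large $d$,

$$1-\mathbb P(\Omega)\le\frac{N(N+1)}{\delta(M-N)}\le e^{-cd}.$$

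Suppose that $\Omega$ occurs. Lemma 2.8 gives $g(\hat v_n)=g_n(\hat v_n)$ and $\|\sigma(\hat v_n)\|\ge10^{-3}=2\varepsilon$. Hence $\chi(\hat x_n)=0$ and
$$S\hat x_n=\{g_n(\hat v_n)\}\times\Delta.$$
The auxiliary answers are thus the true ones, and by induction $x_n=\hat x_n$ for $n\le N$. By (3.9) and (3.14),

$$\operatorname{dist}(x_n,F(S))\ge5-\eta,\qquad\operatorname{dist}(x_n,Sx_n)\ge\|\sigma(\hat v_n)\|\ge10^{-3},\quad\forall n\le N. \tag{3.15}$$

For a randomized algorithm, average this probability estimate over its random choices. It follows that, for at least one sequence $z_0,\dots,z_N$, (3.15) holds with probability at least $1-e^{-cd}$.

Finally, replace $C$ by $C/110$ and $S$ by $x\mapsto S(110x)/110$. This preserves (i) and (ii), and (3.15) then gives (iii). □

**Remark 3.6.**

(1) Theorem 3.5 is optimal up to the constant in the exponent. Let $S$ satisfy assumptions $\mathcal A$ on a set $C\subset\mathbb R^{2d}$ of diameter at most one. For $0<r\le1$, the set $C$ has an $r$-net with at most $(3/r)^{2d}$ points. By Corollary 3.3, a point of the net with the least residual lies within $\frac{1+k}{1-k}r$ of $F(S)$.

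(2) Fix $k$, and consider the worst-case number of evaluations needed to come within $\frac1{30}$ of $F(S)$, under assumptions $\mathcal A$ and on sets of diameter at most one in $\mathbb R^{2d}$. This number is bounded independently of $d$ if $k<1/\sqrt2$, and it is $e^{\Theta(d)}$ if $k_0\le k<1$. No such change occurs for contractions or for mappings with an endpoint.

(3) We do not know where in $[1/\sqrt2,k_0]$ the dimension-free behavior ends, and we do not claim that either bound is sharp. The constants in Theorem 3.5 have not been optimized, and the values of $1-k_0$ and $c$ given by the proof are very small.

(4) Problem (1.1) is a special case of the common solution problem in [9], so Theorem 3.5 is also a lower bound for that problem when the endpoint condition is omitted. Theorem 3.4 concerns problem (1.1) alone.

## 4. Application to Lipschitz Mappings

In this section, we use Theorem 3.5 to measure what quasi-nonexpansiveness adds to a Lipschitz condition. Let $\operatorname{diam}C\le1$.

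Suppose first that a quasi-nonexpansive mapping $S$ has an endpoint $p$. The iteration $x_{n+1}=\frac12(x_n+u_n)$ with $u_n\in Sx_n$ satisfies the familiar inequality

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac14\|x_n-u_n\|^2.$$

So one of the first $N$ residuals is at most $2/\sqrt N$, whatever the Lipschitz constant of $S$ may be.

Without an endpoint, we obtain the following theorem. Part (i) is the classical minimal displacement argument of Goebel [4] combined with (1.3), and is included for comparison; see [1] for optimal Halpern iterations in the single-valued case. The new statement is part (ii).

**Theorem 4.1.** *Let $1<L\le2$, and let $c$ and $L_0$ be the constants of Theorem 3.5.*

(i) *Let $C$ be a closed convex subset of a real Hilbert space with $\operatorname{diam}C\le1$, and let $S:C\to KC(C)$ be $L$-Lipschitz. For $x_1\in C$, put $S'x=(1-L^{-2})x_1+L^{-2}Sx$ and $x_{n+1}=P_{S'x_n}x_n$. Then*

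$$\operatorname{dist}(x_n,Sx_n)\le2(L-1)+L^{1-n},\quad\forall n\in\mathbb N.$$

(ii) *Let $d$ be sufficiently large, and let $C\subset\mathbb R^{2d}$ be the set of Theorem 3.5. For every randomized algorithm, there is an $L$-Lipschitz quasi-nonexpansive mapping $S:C\to KC(C)$, satisfying condition (E) and having a convex fixed point set, such that with probability at least $1-e^{-cd}$,*

$$\operatorname{dist}(x_n,Sx_n)\ge\frac{L-1}{10^6L_0},\quad\forall n\le e^{cd}.$$

*Proof.* (i) The mapping $S'$ is $L^{-1}$-Lipschitz and $x_{n+1}\in S'x_n$. Therefore

$$\operatorname{dist}(x_{n+1},S'x_{n+1})\le L^{-1}\|x_{n+1}-x_n\|=L^{-1}\operatorname{dist}(x_n,S'x_n).$$

It follows that $\operatorname{dist}(x_n,S'x_n)\le L^{1-n}$. Since $\mathcal H(Sx,S'x)\le1-L^{-2}\le2(L-1)$, the assertion follows.

(ii) Put $t=(L-1)/L_0\in(0,1)$. For $R$ in the family $\mathcal S$ of Theorem 3.5, define
$$Sx=(1-t)x+tRx.$$
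Then $\operatorname{dist}(x,Sx)=t\operatorname{dist}(x,Rx)$, so $F(S)=F(R)$. By Lemma 2.1(i), $S$ is Lipschitz with constant $1-t+tL_0\le L$ and quasi-contractive with constant $1-t(1-k_0)$. It satisfies condition (E) by Corollary 3.3. Each evaluation of $S$ can be computed from one evaluation of $R$, so the assertion follows from Theorem 3.5(iii). □

**Remark 4.2.** In high dimension, the best residual that can be guaranteed with subexponentially many evaluations is therefore of exact order $L-1$. Without an endpoint, quasi-nonexpansiveness and condition (E) together improve on the Lipschitz condition by at most an absolute factor.

## 5. Numerical Example

In this section, we illustrate Theorem 3.4 with a mapping that has no endpoint, is not Lipschitz, and has a nonconvex fixed point set.

**Example 5.1.** Let $H=\mathbb R^2$ and $C=[-1,1]^2$. For $x=(a,b)\in C$, put $t=b-\frac35|a|$ and

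$$\xi=\begin{cases}\frac12,&t\ge0,\\ \frac12\sin^2(1/t),&t<0,\end{cases}\qquad Sx=[-1,1]\times\big\{\tfrac35|a|+\xi t\big\}.$$

The mapping $S$ is continuous but not Lipschitz, and none of its values is a singleton. Its fixed point set is $\{(a,b)\in C:b=\frac35|a|\}$. For $p=(a',b')\in F(S)$, since $0\le\xi\le\frac12$,

$$\begin{aligned}\mathcal H(Sx,Sp)&=\big|\tfrac35(1-\xi)(|a|-|a'|)+\xi(b-b')\big|\\&\le\sqrt{\tfrac9{25}(1-\xi)^2+\xi^2}\;\|x-p\|\le\tfrac35\|x-p\|.\end{aligned}$$

Thus Theorem 3.4 applies with $k=\frac35$, $\theta=\frac34$ and $m=8$.

Take $x_1=(0.5,0.7)$. Writing $x_n=(0.5,\,0.3+t_n)$, we find that $y_{n,i}=(0.5,\,0.3+2^{-i}t_n)$, and so $t_{n+1}=\frac{255}{1024}t_n$. The first iterates are listed in Table 1.

Table 1: Iterates of algorithm (1.5) in Example 5.1

| $n$ | $x_n$ | $\operatorname{dist}(x_n,Sx_n)$ |
|---|---|---|
| 1 | (0.5, 0.7000000) | 0.2000000 |
| 2 | (0.5, 0.3996094) | 0.0498047 |
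| 3 | (0.5, 0.3248051) | 0.0124025 |
| 4 | (0.5, 0.3061770) | 0.0030885 |
| 5 | (0.5, 0.3015382) | 0.0007691 |
| 6 | (0.5, 0.3003831) | 0.0001915 |

**Remark 5.2.** The iterates converge to the fixed point $(0.5,0.3)$ with ratio $\frac{255}{1024}$, which is below the ratio $\rho=\frac{31}{32}$ guaranteed by Theorem 3.4.
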